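# Trust the Direction, Schedule the Step: Near-Optimal Iteration and Sample Complexity for Minibatch Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-and-first-order (ZFO) framework of McGee, Bergou and Dutta fixes an update direction and chooses only how far to move. Its main theorem bounds the squared gradient norm by $O(1/T)$ plus an error that does not vanish at a fixed batch size. We remove this error and improve the rate, using the gradient of a fresh minibatch as the direction at every step. For a nonconvex objective with Lipschitz gradient and Hessian, and noise of variance $\sigma^2$, a suitable schedule of search bounds and batch sizes reaches expected gradient norm $\varepsilon$ in $\tilde O(\varepsilon^{-7/4})$ steps with $\tilde O(\varepsilon^{-7/4}+\sigma^2\varepsilon^{-7/2})$ samples. Both bounds are dimension-free and optimal up to logarithms among stochastic first-order methods. To our knowledge, step sizes alone were previously known to give this acceleration only with exact gradients. The main tool is a Chebyshev schedule whose amplification of gradient errors is within logarithmic factors of the least possible. We also prove that no same-batch line search along these directions attains both bounds.

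## 1 Introduction

A training step consists of a direction and a length. ZFO [1] takes the direction from a first-order optimizer. It then picks the length by maximizing a local model of the minibatch objective over an interval $[0,R_t]$. Theorem 3 of [1] states that

$$
\min_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le \frac{8\mathcal K\,(J^\star-J(\theta_0))}{\chi T}+\frac{8\mathcal K\,\tilde\Delta_T}{\chi}. \tag{1}
$$

Here $\mathcal K$ is a smoothness constant and $\chi$ measures the alignment of the direction. The error $\tilde\Delta_T$ contains the average of $\mathcal K R_t^2$ and a term of order $n^{-1/2}$, where $n$ is the batch size. So (1) certifies only a neighborhood of stationarity, and its first term is the rate of a constant step size.

Each defect has a known remedy. With a Lipschitz Hessian, stochastic gradient descent converges using $\tilde O(\varepsilon^{-7/2})$ samples, but it takes short steps [4]. With exact gradients, long Chebyshev steps reduce the iteration count from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ [2, 3]. The two are hard to combine, because a long step magnifies the sampling errors made before it. This leads to the following question.

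> *If every direction is the gradient of a fresh minibatch, can step lengths alone give the optimal number of steps and the optimal number of samples at once?*

We show that they can, up to logarithmic factors.

**Problem Setup.** We maximize $J:\mathbb R^d\to\mathbb R$. At step $t$ we draw a fresh batch of $n_t$ examples, which defines a surrogate $F_t$. With $g_t=\nabla F_t(\theta_t)$ and $z_t=g_t/\|g_t\|$, the update is

$$
\theta_{t+1}=\theta_t+s_tz_t,\qquad s_t\in[0,R_t].
$$

If $g_t=0$, the iterate does not move. No earlier gradient enters the direction, no perturbation is added, and no iterates are averaged. Related work is discussed in Appendix A.

**Our contributions.**

*(i)* **A noise-stable long-step schedule.** We construct $O(\sqrt\kappa)$ step sizes with sum of order $\kappa$ whose total amplification of gradient errors is $O(\kappa\log^4\kappa)$ (Theorem 1). No schedule with this sum can do better than order $\kappa$.

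*(ii)* **Exact convergence at the optimal rates.** Theorem 3 gives the two bounds in the abstract. At any fixed batch size $n$, with gradient accumulation, the right side of (1) is replaced by
$$\tilde O\big(T^{-8/7}+(\sigma^2/(nT))^{4/7}\big).$$
The alignment, sub-Gaussian and per-sample smoothness assumptions of [1] are not needed. In exchange, we use the minibatch gradient direction and require $J$ to have a Lipschitz Hessian.

*(iii)* **A barrier for line search.** Any rule that never decreases the current batch objective needs $\Omega(\varepsilon^{-2})$ steps or $\Omega(\sigma^2\varepsilon^{-4})$ samples. The same holds for both Taylor instances of ZFO with any search bounds (Theorem 4).

## 2 Methodology

**Search intervals.** We take $R_t=\alpha\eta_t\|g_t\|$, where $\alpha$ is a base learning rate, and step to the endpoint $s_t=R_t$.

This is the step returned by the Padé$_2$ instance of [1] along $z_t$. Indeed, the slope $a=\|g_t\|$ is positive, so the model $as/(1-bs/(2a))$ is increasing on any interval without a pole. A pole in $[0,R_t]$ forces $b>0$, and then the quadratic fallback $as+bs^2/2$ is increasing too. Our method is therefore that instance with a varying search bound $\eta_t$, and its two probes may be skipped.

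*(a)* **Blocks.** Fix an integer $L\ge1$, and put $\Lambda=L+2$ and $k=\lceil\log_2(L+1)\rceil$. For $h\ge1$ let $h_\pm=2h\pm2\sqrt{h^2-h}$. Then

$$
h_-+h_+=h_-h_+=4h,\qquad 1<h_-\le2\le h_+ . \tag{2}
$$

Writing $\circ$ for concatenation, define lists of numbers by

$$
\begin{aligned}
\mathsf B(0,h)&=(h),\\
\mathsf B(j+1,h)&=\mathsf B(j,h_-)\circ\mathsf C_{j-k}\circ\mathsf B(j,h_+),\\
\mathsf C_m&=\mathsf B(m-1,1)\circ\cdots\circ\mathsf B(0,1),
\end{aligned}
$$

with $\mathsf C_m$ empty for $m\le0$. We call $\mathsf B(j,h)$ a *block* of *level* $j$ and *label* $h$.

Without the lists $\mathsf C_{j-k}$, this is the classical recursive ordering of Chebyshev steps [5, 6]. The inserted lists damp errors in directions of high curvature. They lie $k$ levels lower, so together they at most double the length.

*(b)* **Weights.** For a list $Q$, let $p_Q(\lambda)=\prod_{\beta\in Q}(1-\beta\lambda)$. If $\mathsf B(l,1)=(\beta_1,\dots,\beta_m)$, the *weight* of its $i$-th entry is

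$$
w_{l,i}=\beta_i\,\max_{i\le u\le m}\ \max_{\lambda\in[0,1]}\Big|\prod_{i<v\le u}(1-\beta_v\lambda)\Big|\ \ge\ \beta_i .
$$

It bounds the displacement that a unit gradient error at this entry can cause later in the block. The weights do not depend on the objective. We choose batch sizes proportional to their square roots.

**Epochs and update.** An epoch runs the blocks $\mathsf B(L,1),\dots,\mathsf B(0,1)$ in this order. Run $l\ge1$ is confined to a ball of radius $\rho_l=4^{-l}\rho_0$ around the first point of the epoch. Later runs thus have shorter steps and more room.

**Algorithm 1 (scheduled ZFO).** The inputs are $\theta_0,\alpha,L,\rho_0$, a batch scale $\nu$, and the number $K$ of epochs. In each epoch $e=1,\dots,K$:

1. Let $\bar\theta$ be the current iterate.
2. For $l=L,\dots,0$, go through the entries $\beta_i$ of $\mathsf B(l,1)$ in order:
   - Draw a fresh batch of size $\max\{1,\lceil\nu\sqrt{w_{l,i}}\rceil\}$ and compute $g_t$.
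   - If $l\ge1$, let $\eta_t$ be the largest $\eta\in[0,\beta_i]$ with $\|\theta_t+\alpha\eta g_t-\bar\theta\|\le\rho_l$. If $l=0$, let $\eta_t=1$.
   - Set $\theta_{t+1}=\theta_t+\alpha\eta_tg_t$. If $\eta_t<\beta_i$, skip the rest of run $l$.
3. Let $r$ be the largest distance from $\bar\theta$ reached in the epoch, and set
$$j=\max\big(\{1\}\cup\{l\le L:r\le\rho_l\}\big).$$
Record as $\hat\theta_e$ the iterate from which the last step of run $j-1$ was taken.

The output is $\hat\theta=\hat\theta_e$ for a uniformly random $e$.

## 3 Theoretical Analysis

We first bound the error amplification of the schedule, then analyze one epoch, and finally sum over epochs. All proofs are in Appendix B. The letters $c,C$, with or without subscripts, denote positive absolute constants.

**Assumption 1 (Smooth objective).** The gradient of $J$ is $W$-Lipschitz, its Hessian is $M$-Lipschitz in operator norm, and $\sup J-J(\theta_0)\le\Delta$.

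**Assumption 2 (Sampling).** Given the past, $g_t$ is the mean of $n_t$ independent sample gradients, each with mean $\nabla J(\theta_t)$ and mean squared error at most $\sigma^2$.

The sampling distribution may depend on $\theta_t$, as it does for policy-gradient surrogates. Throughout, $\alpha=1/W$.

### 3.1 Local Convergence Analysis

**Theorem 1 (Stability of the schedule).** *Let $0\le l\le L$ and $\lambda\in[0,1]$.*

*(a) The block $\mathsf B(l,1)$ has at most $2^{l+1}$ entries. Their sum is at most $2\cdot4^l$, and the last entry is at least $4^l/3$.*

*(b) Every prefix $Q$ of $\mathsf B(l,1)$ satisfies $|p_Q(\lambda)|\le1$. Moreover $0\le p_{\mathsf C_l}(\lambda)\le\min\{1,1/(4^l\lambda)\}$, and $p_{\mathsf C_l}(\lambda)\le1/(1+4^{l-1}\lambda)$ if $l\ge1$.*

*(c) The weights satisfy*
$$\sum_i w_{l,i}\le128\Lambda^4\,4^l,\qquad \sum_i\sqrt{w_{l,i}}\le8\Lambda^5\,2^l.$$

The first bound in (c) controls the errors caused by the changing Hessian. The second says that few entries have large weight, so few steps need a large batch.

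For one epoch, with $r$ and $j$ as in Algorithm 1, define

$$
\Gamma=2^{-j}r,\qquad Z^2=\alpha^2\sum_t w_t\,\|g_t-\nabla J(\theta_t)\|^2 .
$$

The sum runs over the executed steps, and $w_t$ is the weight of the entry used at step $t$.

**Theorem 2 (Progress in one epoch).** *There are constants $c_0\le1$ and $C_0$ with the following property. Let Assumption 1 hold and let $\Lambda^5M\rho_0\le c_0W$. Then, for arbitrary vectors $g_t$, an epoch from $\bar\theta$ to $\theta^+$ satisfies*

$$
J(\theta^+)-J(\bar\theta)\ge W\big(10^{-5}\Gamma^2-C_0\Lambda^6Z^2\big), \tag{3}
$$

$$
\|\nabla J(\hat\theta_e)\|\le24\,W\,2^{-j}(\Gamma+Z). \tag{4}
$$

An epoch that travels far increases $J$, and an epoch that stays close contains a point with a small gradient. The statement holds on every sample path. The dependence of a shortened step on its own batch therefore needs no separate treatment.

### 3.2 Global Convergence Analysis

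Let $C_1\ge1$ be the constant fixed in Appendix B.3. Given $\varepsilon$, let $L$ be the largest integer with $(L+2)^5\,16^LM\varepsilon\le c_0C_1W^2$, and set

$$
\rho_0=\frac{16^L\varepsilon}{C_1W},\qquad
K=\Big\lceil\frac{C_1^2W\Delta}{4^L\varepsilon^2}\Big\rceil,\qquad
\nu=\frac{16\,C_1^2\Lambda^{11}\sigma^2}{2^L\varepsilon^2}. \tag{5}
$$

**Theorem 3 (Stationarity at the optimal rates).** *Let Assumptions 1 and 2 hold. Let $0<\varepsilon\le\min\{cW^2/M,\ \Delta^{2/3}M^{1/3}\}$, and put $\ell=\log(W^2/(M\varepsilon))$. With the parameters (5), Algorithm 1 satisfies*
$$\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon.$$
*It takes at most $T_\varepsilon$ steps and uses at most $N_\varepsilon$ sample gradients, where*

$$
T_\varepsilon=C\,\frac{\Delta W^{1/2}M^{1/4}}{\varepsilon^{7/4}}\,\ell^{5/4},\qquad
N_\varepsilon=T_\varepsilon+C\,\frac{\Delta M^{1/2}\sigma^2}{\varepsilon^{7/2}}\,\ell^{19}.
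$$

*If the error of each sample gradient also has fourth moment at most $\sigma^4$, then $\mathbb E\min_t\|\nabla J(\theta_t)\|^2\le\varepsilon^2$.*

Neither exponent can be improved under these assumptions. For small $\varepsilon$, every first-order method needs $\Omega(\Delta W^{1/2}M^{1/4}\varepsilon^{-7/4})$ queries even when $\sigma=0$ [7, 8]. Under bounded variance, order $\sigma^2\varepsilon^{-7/2}$ samples are necessary [9, 10]. These lower bounds are not used in our proofs.

**Corollary 1 (Fixed batch size).** *Assume the setting of Theorem 3.*

*(a) If every batch has the same size $n\ge C\ell^{10}\sigma^2/\varepsilon^2$, the stationarity guarantees and the bound $T_\varepsilon$ remain valid.*

*(b) For any $n\ge1$, each batch can be accumulated from draws of size $n$ at the same iterate. Count every draw as an iteration. For all sufficiently large iteration budgets $T$, a suitable choice of $\varepsilon$ gives*

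$$
\mathbb E\|\nabla J(\hat\theta)\|=\tilde O\bigg(\Big(\frac{\Delta W^{1/2}M^{1/4}}{T}\Big)^{4/7}+\Big(\frac{\Delta M^{1/2}\sigma^2}{nT}\Big)^{2/7}\bigg).
$$

*Under the fourth-moment condition, the square of this bound holds for $\mathbb E\min_t\|\nabla J(\theta_t)\|^2$.*

Compared with (1), the optimization term improves from $T^{-1}$ to $\tilde O(T^{-8/7})$. The remaining term tends to zero even when $n=1$.

## 4 Comparison with Line Search

Algorithm 1 accepts steps that decrease the batch objective. The next result shows that this is necessary.

**Theorem 4 (Barrier for same-batch line search).** *Fix $W,M,\Delta,\sigma>0$. For every sufficiently small $\varepsilon$ there is a problem satisfying Assumptions 1 and 2, with smooth sample objectives and bounded noise, on which the following holds.*

*Consider any method $\theta_{t+1}=\theta_t+s_tz_t$ with $s_t\ge0$ and fresh batches of arbitrary sizes. Suppose each step does one of the following:*

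- *it satisfies $F_t(\theta_{t+1})\ge F_t(\theta_t)$;*
- *it maximizes the Taylor model $T_2$ or $T_3$ of [1] over some interval $[0,R_t]$, with probe radius at most $\Delta/(8\varepsilon)$.*

*Then, with probability at least $0.99$, every iterate produced within both $W\Delta/(64\varepsilon^2)$ steps and $W\Delta\sigma^2/(256\varepsilon^4)$ samples has $\|\nabla J(\theta_t)\|\ge2\varepsilon$.*

The theorem covers Armijo backtracking and exact line search on the current batch. At the sample budget of Theorem 3, such methods need $\Omega(\varepsilon^{-2})$ steps. Algorithm 1 needs $\tilde O(\varepsilon^{-7/4})$ steps along the same kind of direction.

## 5 Limitations, Discussion, and Conclusion

**Which directions are covered?** Theorem 3 treats the minibatch gradient and, by a linear change of variables, any fixed positive definite preconditioner. Unlike (1), it does not treat general aligned directions, and it says nothing about AdamW or Muon.

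**What is not improved?** Methods that combine past gradients attain the same two exponents without logarithms [11]. Our advance is for methods that choose only a step length. When $\sigma=0$, the bound of [2] is sharper than ours by the factor $\ell^{5/4}$. Stronger assumptions, such as reusable smooth samples [18] or Lipschitz third derivatives [19], allow smaller exponents for other methods.

**Constants.** The parameters depend on $W,M,\sigma,\Delta$ and $\varepsilon$. The constants and powers of $\ell$ are large and have not been optimized. We report no experiments.

**Conclusion.** Neither the error floor nor the $1/T$ rate in (1) is inherent in choosing only the step length. Scheduled long steps along fresh minibatch gradients reach the optimal step and sample exponents together, which same-batch line search cannot do.

## References

[1] C. McGee, E. H. Bergou, A. Dutta. Trust the direction, search the step: Zero-and-first-order methods for LLM fine-tuning. arXiv:2610.02190, 2026.

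[2] C. He, X. Jiang. Gradient descent achieves $\mathcal O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

[3] Y. Liu, Z. Zeng, J. Zhang. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

[4] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. COLT, 2019.

[5] V. I. Lebedev, S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. USSR Comput. Math. Math. Phys., 1971.

[6] N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.

[7] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

[8] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

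[9] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. COLT, 2020.

[10] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[11] F. Patitucci, R. Jiang, A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.

[12] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. JMLR, 2023.

[13] Z. Bu, S. Xu. Gradient descent with generalized Newton's method. ICLR, 2025.

[14] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien. Painless stochastic gradient: Interpolation, line-search, and convergence rates. NeurIPS, 2019.

[15] Q. Wang, U. V. Shanbhag, Y. Xie. A stochastic linesearch method (SLAM) for minimizing expectation residuals: Weakening boundedness of gradient. arXiv:2610.37947, 2026.

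[16] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. ICML, 2020.

[17] C. W. Gear, I. G. Kevrekidis. Telescopic projective methods for parabolic differential equations. J. Comput. Phys., 2003.

[18] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

# Appendix

**Organization.** Appendix A discusses related work and the origin of the ideas we use. Appendix B proves Theorems 1–4 and Corollary 1.

## A Related work

**Acceleration by Step Sizes.** The closest results are those of He and Jiang [2] and Liu, Zeng and Zhang [3]. With exact gradients they obtain $O(\varepsilon^{-7/4})$ and $\tilde O(\varepsilon^{-7/4})$ steps, respectively, using clipped long steps. Theorem 3 keeps this exponent under sampling noise while using a near-optimal number of samples.

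**Stable Chebyshev Orderings.** The splitting (2) is due to Lebedev and Finogenov [5]. Agarwal, Goel and Zhang [6] analyze it and its reversal on quadratics with condition number $\kappa$, and bound the amplification of gradient errors by $o(\kappa^{2.73})$. Nested damping steps also appear in telescopic projective integration [17]. What we add is the placement of the damping lists $k\approx\log_2L$ levels lower, which gives Theorem 1(c) at constant overhead.

**Nonconvex Optimization with a Lipschitz Hessian.** Confining an epoch to a ball, freezing the Hessian and separating its eigenspaces are standard devices, which we take from [4, 12]. The expanding balls of Algorithm 1 address a further difficulty. Negative curvature can interrupt a run while noise has left the iterate far from equilibrium in the directions of positive curvature.

**Stochastic Line Search.** Generalized Newton steps [13], stochastic Armijo searches [14, 15] and ZFO [1] choose the step from function values on a minibatch. Theorem 4 limits such rules whenever they do not decrease that minibatch objective. Its use of new orthogonal noise directions follows the lower bounds of Drori and Shamir [16].

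## B Addendum to Theoretical Analysis

### B.1 Stability of the Schedule

All polynomial inequalities in this subsection are for $\lambda\in[0,1]$, and all levels are at most $L$. Note that $L+1\le2^k\le2(L+1)$.

Define $S_0=\lambda$ and $S_{j+1}=4S_j(1-S_j)$. Then $0\le S_j\le1$ and

$$
S_j=4^j\lambda\,\pi_j,\qquad\text{where }\ \pi_j=\prod_{i<j}(1-S_i)\in[0,1].
$$

Hence $S_j\le4^j\lambda$ and $\pi_j\le\min\{1,1/(4^j\lambda)\}$. Also

$$
\pi_{j+1}=\pi_j(1-4^j\lambda\pi_j)\le\frac{\pi_j}{1+4^j\lambda\pi_j}\le\frac1{1+4^j\lambda}.
$$

The *terminal* sub-blocks of $\mathsf B(j,h)$ are the block itself, its last part $\mathsf B(j-1,h_+)$, the last part of that block, and so on. There is one at each level $i\le j$.

**Lemma 1 (Prefixes and suffixes).**

*(a) We have $p_{\mathsf B(j,h)}=(1-hS_j)\,d_j$, where $d_j$ does not depend on $h$ and*
$$0\le d_{j+1}\le d_j\le\min\{1,4^{k+1-j}/\lambda\}.$$
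*Moreover $0\le p_{\mathsf C_m}\le\pi_m$ for $m\ge0$.*

*(b) Every proper prefix $Q$ of a block has $|p_Q|\le1$. So does a whole block with label at most $2$.*

*(c) If a suffix $Q$ of $\mathsf B(j,h)$ contains the terminal sub-block of level $i$, then $|p_Q|\le\max\{1,4^jh\lambda\}\,d_i$. Every suffix $Q$ of $\mathsf C_m$ has $|p_Q|\le1$.*

*Proof.* (a) By (2), $(1-h_-S_j)(1-h_+S_j)=1-hS_{j+1}$. The formula therefore holds with $d_0=1$ and $d_{j+1}=d_j^2\,p_{\mathsf C_{j-k}}$. Since $p_{\mathsf C_m}=\pi_m\prod_{i<m}d_i$ for $m\ge0$, induction shows that all $d_j$ and $p_{\mathsf C_m}$ lie in $[0,1]$. Finally, $d_j\le p_{\mathsf C_{j-1-k}}\le\min\{1,4^{k+1-j}/\lambda\}$, which is trivial when the list is empty.

(b) If $h\le2$, then $|1-hS_j|\le1$. A proper prefix of a block of positive level consists of whole blocks with labels at most $2$, followed by a proper prefix of a block of lower level. Induction finishes the proof.

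(c) We use induction on the level. Suppose the claim on blocks holds at all levels below $m$. A nonempty suffix of $\mathsf C_m$ is a suffix of some $\mathsf B(i,1)$ followed by $\mathsf C_i$. Its polynomial is bounded in absolute value by
$$\max\{1,4^i\lambda\}\min\{1,1/(4^i\lambda)\}=1.$$

Now let $Q$ be a suffix of $\mathsf B(j,h)$. If $Q$ is the whole block, the claim follows from (a) and $|1-x|\le\max\{1,x\}$ for $x\ge0$. This covers $j=0$. If $Q$ lies inside $\mathsf B(j-1,h_+)$, it follows by induction, because $h_+\le4h$.

Otherwise $Q=Q'\circ\mathsf B(j-1,h_+)$, where $Q'$ is a suffix of $\mathsf B(j-1,h_-)\circ\mathsf C_{j-1-k}$. Put $x=4^{j-1}\lambda$. By induction and (a),

$$
|p_Q|\le\max\{1,h_-x\}\cdot\max\{1,h_+\min\{1,x\}\}\cdot d_{j-1}.
$$

If $h_-x\le1$, the product of the first two factors is at most $\max\{1,h_+x\}\le\max\{1,4hx\}$. If $h_-x>1$, it is at most $h_-h_+x=4hx$. Since $d_{j-1}\le d_i$, the claim follows. ∎

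**Lemma 2 (Sizes).**

*(a) The block $\mathsf B(j,h)$ has at most $2^{j+1}$ entries. Their sum lies in $[4^jh,\,4^j(h+1)]$, and the last entry lies in $[4^j(h-2/3),\,4^jh]$.*

*(b) For $i\le j$, the square roots of the labels of all level-$i$ blocks occurring in the recursive expansion of $\mathsf B(j,h)$ sum to at most $2^{j-i}(\sqrt h+j-i)$.*

*Proof.* (a) The lengths satisfy $m_{j+1}=2m_j+\sum_{i<j-k}m_i$. By induction, $m_j\le2^j(1+2^{-k-1})^j\le2^{j+1}$. The bounds on the sum follow by induction from $h_-+h_+=4h$ and $\sum_{i<j}2\cdot4^i\le4^j$. The bounds on the last entry follow from $4h-2\le h_+\le4h$.

(b) The case $j=i$ is immediate. By (2),
$$\sqrt{h_-}+\sqrt{h_+}=(4h+4\sqrt h)^{1/2}\le2\sqrt h+1.$$
By induction, the two outer parts of $\mathsf B(j+1,h)$ contribute at most $2^{j-i}(2\sqrt h+1+2(j-i))$. The list $\mathsf C_{j-k}$ contributes at most
$$\sum_{i\le m<j-k}2^{m-i}(1+m-i)\le2^{j-k-i}L\le2^{j-i}.$$
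The total is at most $2^{j+1-i}(\sqrt h+j+1-i)$. ∎

**Proof of Theorem 1.** Parts (a) and (b) follow from the two lemmas and the bounds on $\pi_j$. We prove (c).

The blocks occurring in $\mathsf B(l,1)$, including those inside the inserted lists, form a tree whose leaves are the entries. Every child other than a last child has label at most $2$.

Fix positions $t\le u$, and let $V$ be the largest block that contains $t$ and ends at or before $u$. The entries after $V$ up to $u$ consist of whole blocks with labels at most $2$, followed by a proper prefix of a block. By Lemma 1(b), their polynomial is at most $1$ in absolute value. Let $Q(t,V)$ be the part of $V$ after $t$, and let $\|\cdot\|_\infty$ be the maximum on $[0,1]$. Then

$$
w_{l,t}\le\max_{V\ni t}\ \beta_t\,\|p_{Q(t,V)}\|_\infty . \tag{6}
$$

Fix $V=\mathsf B(j,h)$ and put $m_V=4^jh$. For the last entry of $V$, the quantity in (6) is at most $m_V$.

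The other entries of $V$ split into groups $G_0,\dots,G_{j-1}$. Here $G_i$ is the part of the terminal sub-block of level $i+1$ that precedes the terminal sub-block of level $i$. Thus $G_i=\mathsf B(i,h')\circ\mathsf C_{i-k}$ for some $h'\le2$. Lemma 2, with part (b) applied at level $0$, gives

$$
\sum_{t\in G_i}\beta_t\le4^{i+1},\qquad \sum_{t\in G_i}\sqrt{\beta_t}\le2^{i+1}\Lambda .
$$

For $t\in G_i$, Lemma 1(a) and (c) give

$$
\|p_{Q(t,V)}\|_\infty\le\sup_{\lambda}\ \max\{1,m_V\lambda\}\min\{1,4^{k+1-i}/\lambda\}\le m_V\,4^{k+1-i},
$$

where we used $m_V\ge4^i$. Summing over the groups,

$$
\sum_{t\in V}\beta_t\|p_{Q(t,V)}\|_\infty\le m_V(1+j4^{k+2})\le64\Lambda^3m_V,
$$

$$
\sum_{t\in V}\big(\beta_t\|p_{Q(t,V)}\|_\infty\big)^{1/2}\le\sqrt{m_V}\,(1+j2^{k+2}\Lambda)\le8\Lambda^3\sqrt{m_V}.
$$

Blocks of equal level are disjoint, so Lemma 2(a) gives $\sum_Vm_V\le2\Lambda4^l$. Lemma 2(b) gives $\sum_V\sqrt{m_V}\le\Lambda^22^l$. Bounding the maximum in (6) by a sum over $V$, before and after taking square roots, proves (c). ∎

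### B.2 Progress in One Epoch

**Proof of Theorem 2.** Dividing $J$ and the vectors $g_t$ by $W$, we may assume $W=\alpha=1$. Put $f=-J$. Number the steps of the epoch $0,\dots,\tau-1$, and write

$$
y_t=\theta_t-\bar\theta,\qquad y_{t+1}=y_t-\eta_t\big(\nabla f(\theta_t)+\xi_t\big).
$$

Then $Z^2=\sum_tw_t\|\xi_t\|^2$ and $\eta_t\le w_t$. A shortened step in run $l$ ends at distance exactly $\rho_l$ from $\bar\theta$. The construction and the definition of $j$ therefore give three facts.

- **(E1)** During run $l\ge1$ we have $\|y_t\|\le\rho_l$. Also $\|y_{\tau-1}\|\le\rho_1$.
- **(E2)** Runs $j-1,\dots,0$ are executed in full, with no shortened step. Together they form $\mathsf C_j$.
- **(E3)** If $j<L$, then $r>\rho_{j+1}$.

*The gradient bound.* The last step of run $j-1$ has $w_t\ge\eta_t\ge4^j/12$ and length at most $2r$. At that step,
$$\|g_t\|\le24\cdot4^{-j}r,\qquad \|\xi_t\|\le\sqrt{12}\,2^{-j}Z.$$
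This proves (4). It remains to prove (3).

*Case 1: $r>8\rho_1$.* Here $j=1$. By (E1), the last step has length $\gamma\ge7r/8\ge7\rho_1$. Write $\xi=\xi_{\tau-1}$, so that $\|\nabla f(\theta_{\tau-1})\|\le\gamma+\|\xi\|$. Smoothness gives

$$
f(\theta_{\tau-1})-f(\bar\theta)\le(\gamma+\|\xi\|)\rho_1+\tfrac12\rho_1^2,\qquad
f(\theta_\tau)-f(\theta_{\tau-1})\le-\tfrac12\gamma^2+\gamma\|\xi\| .
$$

The sum of the two bounds is at most $-\gamma^2/3+\frac87\gamma\|\xi\|\le-\gamma^2/4+4\|\xi\|^2$. Since $\gamma\ge\Gamma$ and $\|\xi\|\le Z$, inequality (3) follows.

*Case 2: $r\le8\rho_1$.* Now $r\le8\rho_j$, that is, $4^jr\le8\rho_0$. Define

$$
H=\nabla^2f(\bar\theta),\qquad q(y)=\langle\nabla f(\bar\theta),y\rangle+\tfrac12\langle y,Hy\rangle .
$$

Then $y_{t+1}=y_t-\eta_t(\nabla q(y_t)+e_t)$, where $\|e_t-\xi_t\|\le M\|y_t\|^2/2$.

**Step 1: size of the errors.** Put $\Omega^2=128\Lambda^4$ and $\mathcal E^2=\sum_tw_t\|e_t\|^2$. By (E3),
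$$\sum_l4^l\min\{r,\rho_l\}^4\le6\cdot4^jr^4.$$
Combining this with (E1), Theorem 1(c) and $4^jr\le8\rho_0$ yields

$$
\mathcal E^2\le2Z^2+3M^2\Omega^2\,4^jr^4\le2Z^2+192\,(M\Omega\rho_0)^2\,\Gamma^2 . \tag{7}
$$

By Cauchy–Schwarz,

$$
\sum_{t\text{ in run }l}w_t\|e_t\|\le2^l\,\Omega\,\mathcal E . \tag{8}
$$

Define $\vartheta=4^{-6}\Gamma+2^7\Lambda\Omega\mathcal E$.

**Step 2: two reference times.** Let $t_0$ and $t_1$ be the first steps of runs $\min\{L,j+6\}$ and $\min\{L,j+1\}$, respectively. By (E1) and (E3), we have $\|y_{t_0}\|\le4^{-6}r$, and $\|y_t\|\le r/4$ for all $t\le t_1$. Hence there is $t_*\ge t_1$ with

$$
\|y_{t_*}-y_{t_1}\|\ge\tfrac34r. \tag{9}
$$

By Theorem 1(a),

$$
\sum_{t\ge t_1}\eta_t\le11\cdot4^j . \tag{10}
$$

Write $p_{s,t}(\lambda)=\prod_{s\le i<t}(1-\eta_i\lambda)$. A product that ends with a shortened step is a convex combination of the products without that step and with the full step. Theorem 1(b), the definition of the weights and (E2) therefore give the following on $[0,1]$.

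- **(P1)** If $s$ is the first step of a run, then $|p_{s,t}|\le1$ for all $t\ge s$. Moreover $|p_{t_0,\tau}|\le p_{\mathsf C_j}$.
- **(P2)** If step $i$ belongs to run $l$, then $\eta_i|p_{i+1,t}|\le w_i$ for all $t>i$. Moreover $\eta_i|p_{i+1,\tau}|\le w_i\,p_{\mathsf C_{\min\{l,j\}}}$.

Superscripts $+$ and $-$ denote projections onto the eigenspaces of $H$ with eigenvalues in $[0,1]$ and $[-1,0)$. Thus $q(y)=q(y^+)+q(y^-)$.

**Step 3: nonnegative curvature.** In this step $H$ is restricted to the first of these subspaces. Let $u=\nabla f(\bar\theta)^+$. Define the error-free trajectory by $\bar y_{t_0}=0$ and
$$\bar y_{t+1}=\bar y_t-\eta_t(u+H\bar y_t),$$
using the step sizes that were actually executed. Then $u+H\bar y_t=p_{t_0,t}(H)u$. Put

$$
\varphi(\lambda)=\frac{4^{j-1}}{1+4^{j-1}\lambda},\qquad A_+^2=\langle u,\varphi(H)u\rangle .
$$

For $p=p_{t_0,\tau}$, (P1) and Theorem 1(b) give $|p|\le1/(1+4^{j-1}\lambda)$. Hence $(1-p^2)/\lambda\ge\varphi$ and $p^2\le4^{1-j}\varphi$. The first inequality extends to $\lambda=0$ by continuity. Computing in an eigenbasis,

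$$
q(\bar y_\tau)=-\tfrac12\Big\langle u,\frac{1-p^2}{\lambda}(H)\,u\Big\rangle\le-\tfrac12A_+^2,\qquad
\|u+H\bar y_\tau\|\le2^{1-j}A_+ . \tag{11}
$$

Next, $\bar y_{t_*}-\bar y_{t_1}=-\psi(H)u$, where

$$
\psi=p_{t_0,t_1}\sum_{t_1\le t<t_*}\eta_t\,p_{t_1,t}=p_{t_0,t_1}\,\frac{1-p_{t_1,t_*}}{\lambda}.
$$

By (P1) and (10), $|\psi|\le\min\{11\cdot4^j,2/\lambda\}\le88\varphi$. Since $\varphi\le4^{j-1}$, we obtain

$$
\|\bar y_{t_*}-\bar y_{t_1}\|\le44\cdot2^jA_+ . \tag{12}
$$

For $t\ge t_0$, the deviation $\delta_t=y_t^+-\bar y_t$ equals

$$
\delta_t=p_{t_0,t}(H)\,y_{t_0}^+-\sum_{t_0\le i<t}\eta_i\,p_{i+1,t}(H)\,e_i^+ .
$$

Only runs of level at most $j+6$ contribute to the sum. By (P1), (P2) and (8),

$$
\|\delta_t\|\le4^{-6}r+\sum_{l\le j+6}2^l\Omega\mathcal E\le2^j\vartheta . \tag{13}
$$

Theorem 1(b) gives $\sqrt\lambda\,p_{\mathsf C_m}(\lambda)\le2^{-m}$. The second halves of (P1) and (P2) then give

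$$
\|H^{1/2}\delta_\tau\|\le2^{-j}\Big(4^{-6}r+\sum_{j\le l\le j+6}2^l\Omega\mathcal E\Big)+j\,\Omega\mathcal E\le\vartheta . \tag{14}
$$

Expanding $q$ around $\bar y_\tau$ and using (11), (13) and (14),

$$
q(y_\tau^+)\le-\tfrac12A_+^2+2A_+\vartheta+\tfrac12\vartheta^2\le-\tfrac14A_+^2+\tfrac92\vartheta^2 . \tag{15}
$$

**Step 4: negative curvature.** Let $v_t=(\nabla q(y_t)+e_t)^-$, so that $y_{t+1}^-=y_t^--\eta_tv_t$. Put $A_-^2=\sum_t\eta_t\|v_t\|^2$. On this subspace $q$ is concave, so

$$
q(y_{t+1}^-)-q(y_t^-)\le-\eta_t\langle v_t-e_t^-,v_t\rangle\le-\tfrac12\eta_t\|v_t\|^2+\tfrac12\eta_t\|e_t\|^2 .
$$

Summing over the whole epoch gives the first bound below. Cauchy–Schwarz and (10) give the second:

$$
q(y_\tau^-)\le-\tfrac12A_-^2+\tfrac12\vartheta^2,\qquad
\|y_{t_*}^--y_{t_1}^-\|\le\sqrt{11}\,2^jA_- . \tag{16}
$$

**Step 5: conclusion.** Combining (9), (12), (13) and (16),
$$\tfrac34\Gamma\le44A_++2\vartheta+\sqrt{11}A_-.$$
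By Cauchy–Schwarz, $\Gamma^2\le4000\,(A_+^2+A_-^2+\vartheta^2)$. Adding (15) and the first bound in (16),

$$
q(y_\tau)\le-\tfrac14(A_+^2+A_-^2)+5\vartheta^2\le-\frac{\Gamma^2}{16000}+6\vartheta^2\le-6\cdot10^{-5}\,\Gamma^2+C\Lambda^6\mathcal E^2 .
$$

The last inequality uses $\vartheta^2\le2\cdot4^{-12}\Gamma^2+2^{15}\Lambda^2\Omega^2\mathcal E^2$.

The cubic Taylor remainder is at most $Mr^3/6\le\frac43M\rho_0\Gamma^2$. With (7), we get

$$
f(\theta_\tau)-f(\bar\theta)\le-\Big(6\cdot10^{-5}-C(\Lambda^5M\rho_0)^2-\tfrac43M\rho_0\Big)\Gamma^2+C\Lambda^6Z^2 .
$$

For a small enough absolute constant $c_0$, this is (3). ∎

### B.3 Global Stationarity

**Proof of Theorem 3.** We again normalize $W=1$. For small enough $c$, the integer $L$ in (5) satisfies $1\le L\le C\ell$. Its definition gives $\Lambda^5M\rho_0\le c_0$, so Theorem 2 applies. Put
$$\Gamma_*=8^{-L}\rho_0=2^L\varepsilon/C_1,$$
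so that $K=\lceil\Delta/\Gamma_*^2\rceil$.

*A pathwise bound.* If an epoch has $j<L$, then (E3) gives
$$\Gamma>8^{L-j}\Gamma_*/4\ge2^{L-j}\Gamma_*.$$
Every epoch therefore satisfies $2^{-j}\le2^{-L}(1+\Gamma/\Gamma_*)$. Indexing $\Gamma$ and $Z$ by the epoch, (4) becomes

$$
\|\nabla J(\hat\theta_e)\|\le24\cdot2^{-L}\,\frac{(\Gamma_*+\Gamma_e)(\Gamma_e+Z_e)}{\Gamma_*}\le48\cdot2^{-L}\,\frac{\Gamma_*^2+\Gamma_e^2+Z_e^2}{\Gamma_*}.
$$

Let $Y=\Lambda^6\sum_eZ_e^2/(K\Gamma_*^2)$. Summing (3) over the epochs gives

$$
\frac1K\sum_e\Gamma_e^2\le10^5\,\Gamma_*^2\,(1+C_0Y).
$$

Hence, for an absolute constant $C_2\ge1$ that does not depend on $C_1$,

$$
\frac1K\sum_e\|\nabla J(\hat\theta_e)\|\le C_2\,2^{-L}\Gamma_*(1+Y)=\frac{C_2}{C_1}\,\varepsilon\,(1+Y). \tag{17}
$$

We fix $C_1=3C_2$.

*The noise.* If $\sigma=0$, then $Y=0$. Otherwise, note that whether an entry is used is decided before its batch is drawn. Assumption 2 and Theorem 1(c) give

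$$
\mathbb EZ_e^2\le\sum_{l,i}\frac{w_{l,i}\,\sigma^2}{\nu\sqrt{w_{l,i}}}\le\frac{16\Lambda^52^L\sigma^2}{\nu}=\frac{\Gamma_*^2}{\Lambda^6}.
$$

So $\mathbb EY\le1$, and (17) gives $\mathbb E\|\nabla J(\hat\theta)\|\le\varepsilon$.

Under the fourth-moment condition, expanding the fourth power of the batch error gives $\mathbb E[\|\xi_t\|^4\mid\text{past}]\le3\sigma^4/n_t^2$. Minkowski's inequality then gives $(\mathbb EY^2)^{1/2}\le\sqrt3$. The left side of (17) is at least $\min_t\|\nabla J(\theta_t)\|$, and its $L^2$ norm is at most $(1+\sqrt3)\varepsilon/3\le\varepsilon$.

*The cost.* Since $16^L\le C_1/(M\varepsilon)$, we have $\Gamma_*^2\le\varepsilon^{3/2}M^{-1/2}\le\Delta$. Thus $K\le2\Delta/\Gamma_*^2$. Maximality of $L$ gives $16^{-L}\le C\Lambda^5M\varepsilon$.

An epoch has at most $2^{L+2}$ steps. The total number of steps is therefore at most

$$
2^{L+2}K\le C\Delta\,2^{-L}\varepsilon^{-2}\le C\Delta M^{1/4}\varepsilon^{-7/4}\Lambda^{5/4}.
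$$

By Theorem 1(c), the number of samples in an epoch is at most

$$
2^{L+2}+16\Lambda^52^L\nu=2^{L+2}+256\,C_1^2\Lambda^{16}\sigma^2\varepsilon^{-2}.
$$

Multiplying by $K$, and using $K\le C\Delta M^{1/2}\varepsilon^{-3/2}\Lambda^{5/2}$ on the second term, gives $N_\varepsilon$. To undo the normalization, divide each of $\Delta,M,\sigma,\varepsilon$ by $W$ in these bounds. ∎

**Proof of Corollary 1.** (a) With a constant batch size $n$ and $W=1$, Theorem 1(c) gives $\mathbb EZ_e^2\le171\Lambda^44^L\sigma^2/n$. This is at most $\Gamma_*^2/\Lambda^6$ once $n\ge171\,C_1^2\Lambda^{10}\sigma^2/\varepsilon^2$. The rest of the proof of Theorem 3 is unchanged.

(b) Step $t$ needs $\lceil n_t/n\rceil$ draws, and rounding a batch size up only reduces the noise bounds. The total number of iterations is at most $T_\varepsilon+N_\varepsilon/n$. Solving for $\varepsilon$ gives the claim. ∎

### B.4 The Barrier for Line Search

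**Proof of Theorem 4.** Put
$$X=\frac{\Delta}{4\varepsilon},\qquad T_0=\frac{W\Delta}{64\varepsilon^2},\qquad N_0=\frac{W\Delta\sigma^2}{256\varepsilon^4}.$$
Let $\omega$ be a fixed smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $(x,y)\in\mathbb R\times\mathbb R^m$ with $m\ge\max\{1,50N_0^2\}$, define

$$
J(x,y)=2\varepsilon\int_0^x\omega(v/X)\,dv-\frac W2\|y\|^2,\qquad
F(x,y;\zeta)=J(x,y)+\langle\zeta,y\rangle .
$$

The sample $\zeta$ is uniform on the $2m$ signed coordinate vectors of length $\sigma$, and $\theta_0=(0,0)$.

The initial gap is at most $4\varepsilon X=\Delta$. The second and third derivatives in $x$ are $O(\varepsilon^2/\Delta)$ and $O(\varepsilon^3/\Delta^2)$. So Assumptions 1 and 2 hold for small $\varepsilon$.

With probability at least $1-N_0^2/(2m)\ge0.99$, the first $\lfloor N_0\rfloor$ samples lie on distinct coordinate axes. We work on this event.

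Suppose $x_t\le X/2$. Then $g_t=(2\varepsilon,b_t)$, where $b_t=-Wy_t+\bar\zeta_t$ and $\bar\zeta_t$ is the batch mean. The vector $y_t$ lies in the span of the earlier samples, so it is orthogonal to $\bar\zeta_t$. Hence $\|b_t\|^2\ge\sigma^2/n_t$.

Write the step as $\theta_{t+1}=\theta_t+\eta g_t$. Since $J$ is concave in $x$, the increase of $F_t$ is at most

$$
\Phi(\eta)=\eta\,(4\varepsilon^2+\|b_t\|^2)-\tfrac12W\eta^2\|b_t\|^2 .
$$

A step that does not decrease $F_t$ therefore has $\Phi(\eta)\ge0$.

Probes of radius at most $X/2$ stay in the region $x\le X$, where $F_t$ is exactly quadratic. Both Taylor models then equal $F_t(\theta_t)+\Phi(\eta)$. Their maximizer over an interval containing $0$ also has $\Phi(\eta)\ge0$.

In either case,

$$
\eta\le\frac2W\Big(1+\frac{4\varepsilon^2n_t}{\sigma^2}\Big),\qquad
x_{t+1}-x_t=2\varepsilon\eta\le\frac{4\varepsilon}W\Big(1+\frac{4\varepsilon^2n_t}{\sigma^2}\Big).
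$$

By induction, every iterate produced within both budgets satisfies

$$
x_t\le\frac{4\varepsilon}W\Big(T_0+\frac{4\varepsilon^2N_0}{\sigma^2}\Big)=\frac X2 .
$$

At such points $\partial_xJ=2\varepsilon$, so $\|\nabla J(\theta_t)\|\ge2\varepsilon$. ∎
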